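# The Price of Almost-Sure Convergence in Stochastic Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic variational inequalities with a bounded monotone mapping on a compact convex set. Known schemes either reduce the expected gap at the optimal rate $\mathcal O(1/\sqrt k)$ or generate a sequence that converges almost surely to a solution. We show that no method does both, even if the constant in the rate may depend on the problem. We then determine the loss. A recursive stepsize rule makes all iterates converge almost surely and attains the rate $\sqrt{\ln\ln k/k}$, and this order is optimal. On a ball of radius $M$, with noise of variance at most $\nu^2$ and bounded fourth moment, the best worst-case gap of a convergent method is asymptotically $\nu M\sqrt{2\ln\ln k/k}$. The constant is exact and depends neither on the dimension nor on the bound on the mapping. The same results hold for stochastic convex minimization.

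## I. Introduction

Variational inequalities (VIs) provide a common framework for convex optimization, saddle-point problems and Nash games [1]. Let $X\subset\mathbb R^n$ be compact and convex, and let $F(x)=\mathsf E[\Phi(x,\xi)]$ be monotone on $X$. The stochastic VI asks for $x^*\in X$ such that
$$F(x^*)^T(x-x^*)\ge 0\quad\text{for all }x\in X.\tag{1}$$
A method draws independent samples of $\xi$ and, after $k$ of them, reports a point $\hat x_k$. Two guarantees are usually sought: a rate for the expected gap $\mathsf E[G(\hat x_k)]$, and almost-sure convergence of $\hat x_k$ to one solution. When there are many solutions, the first does not imply the second.

Averaged stochastic approximation attains the optimal rate $\mathcal O(1/\sqrt k)$ [2], [3]. Yousefian, Nedić and Shanbhag [4] obtained the two guarantees from two separate schemes. Their weighted averaging scheme has the optimal rate at every $k$. Their recursive stepsize scheme converges almost surely, under strict monotonicity and weak sharpness.

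For merely monotone problems, convergence has come with a slower rate. Iterative Tikhonov regularization converges to the least-norm solution [5], with a gap rate of about $k^{-1/6}$ in [6]. Square-summable stepsizes $\gamma_t$ make the averages converge [7], [8], with a gap bound of order $1/\sum_{t\le k}\gamma_t$. This bound can be $(\ln k)^{1/2+\delta}/\sqrt k$, but by Hardy's inequality it cannot be $\mathcal O(\sqrt{\ln k/k})$. Recent divergence examples for stochastic extragradient schemes appear in [9]. In deterministic smooth convex minimization, by contrast, the optimal rate is compatible with convergence of the iterates [10].

We determine how much of the loss is unavoidable. Below, $M$ bounds $\|x\|$ on $X$, $C$ bounds $\|F\|$, and $\nu^2$ bounds the noise variance. The contributions are as follows.

(1) *The two guarantees are incompatible.* Every method that converges in probability has $\limsup_k\sqrt k\,\mathsf E[G(\hat x_k)]=\infty$ on some fixed, smooth, one-dimensional problem. Almost-sure convergence rules out every rate $o(\sqrt{\ln\ln k/k})$ in the same way. No restriction is placed on how the samples are used.

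(2) *A recursive stepsize rule of optimal order.* We choose the stepsize from the recent movement of the iterates. All iterates converge almost surely, and their averages have expected gap $\mathcal O\big(M(C+\nu)\sqrt{\ln\ln k/k}\big)$. We need neither continuity, uniqueness nor sharpness.

(3) *The exact constant.* Under a fourth-moment condition, a second scheme converges almost surely to the least-norm solution, with worst-case gap asymptotically within any factor $1+\varepsilon$ of $\nu M\sqrt{2\ln\ln k/k}$. On a ball, no almost surely convergent method has a smaller constant.

Related phenomena are known in statistics. Consistent model selection is incompatible with minimax rates [11], and iterated logarithms govern strongly consistent selection [12] and sequential inference [13], [14]. Those results prescribe the object to be identified or require a guarantee uniform in time. Here the limit may be any random point, and the gap is measured in expectation at fixed times. Muthukumar, Phade and Sahai [15] proved nonconvergence for a structured class of optimal no-regret algorithms in $2\times2$ games.

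Our lower bounds use the mixture-over-scales argument of adaptive testing [16] and a diagonal construction in the style of [17]. Stepsizes proportional to the distance traveled come from parameter-free optimization [18], [19]. The test in our second scheme is a form of the discrepancy principle [20].

Section II treats the recursive stepsize rule and Section III the scheme with the optimal constant. Section IV proves the lower bounds and combines the results. Section V concludes.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $\Pi_X$ is the projection onto $X$, and *a.s.* means almost surely. Within a run of $N$ steps, sums over $t$ range over $0,\dots,N-1$.

## II. Stochastic Approximation with Recursive Stepsizes

The first scheme runs in epochs $j=1,2,\dots$. Epoch $j$ consists of $m_j=1+\lfloor\log_2j\rfloor$ blocks, each of $N=\lceil 2^j/m_j\rceil$ steps. Blocks are numbered $i=1,2,\dots$ across epochs. Let $B=\sqrt{C^2+\nu^2}$, $a_1\in X$ and $r_1=M$. Block $i$ starts at $x_{i,0}=a_i$ and performs
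$$x_{i,t+1}=\Pi_X\big[x_{i,t}-\gamma_i\Phi(x_{i,t},\xi_{i,t})\big],\qquad \gamma_i=\frac{r_i}{B\sqrt N}.\tag{2}$$
It then computes
$$\bar x_i=\frac1N\sum_t x_{i,t},\qquad d_i^2=\frac12\|x_{i,N}-a_i\|^2+\frac1{2N}\sum_t\|x_{i,t}-a_i\|^2,$$
and updates
$$a_{i+1}=\frac{a_i}2+\frac{\bar x_i+x_{i,N}}4,\qquad r_{i+1}=\max\Big\{\frac{d_i}2,\ \frac{r_i}2,\ \frac Mj\Big\}.\tag{3}$$
The update of $a_i$ is an averaging step of Krasnosel'skii–Mann type. Call block $i$ *steady* if $r_{i+1}\le4r_i$. The reported point $\hat x_k$ is the mean of the $\bar x_i$ over the steady blocks of the last epoch completed within $k$ samples.

The following assumptions hold throughout the paper.

**Assumption 1.** The set $X$ is compact and convex, with diameter $D>0$ and $\|x\|\le M$ on $X$. The mapping $F$ is monotone on $X$, and $\|F(x)\|\le C$ there.

**Assumption 2.** The mapping $\Phi$ is measurable and the samples are i.i.d. For all $x\in X$, the error $w(x)=\Phi(x,\xi)-F(x)$ satisfies $\mathsf E[w(x)]=0$ and $\mathsf E\|w(x)\|^2\le\nu^2$.

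Fix $X$ and $M,C,\nu>0$. We write $\mathcal P$ for the class of these problems, and $\mathcal P_4$ for the subclass with $\sup_{x\in X}\mathsf E\|w(x)\|^4<\infty$.

**Definition 1 (Gap function).** For $x\in X$, let $G(x)=\sup_{y\in X}F(y)^T(x-y)$. The solution set is $X^*=\{x\in X:G(x)=0\}$.

The function $G$ is nonnegative, convex and $C$-Lipschitz. The set $X^*$ consists of the weak (Minty) solutions. It contains every solution of (1), and equals the solution set of (1) when $F$ is continuous.

For points $x_t\in X$ with mean $\bar x$, monotonicity gives
$$G(\bar x)\le R:=\max_{y\in X}\frac1N\sum_tF(x_t)^T(x_t-y).\tag{4}$$
If $F$ is a subgradient mapping of a convex function $f$, then $G(\bar x)\le f(\bar x)-\min_Xf\le R$. Our upper bounds are proved through $R$ and our lower bounds for $G$, so both also hold for function values.

**Lemma 1 (Standard estimates).** Let $x_{t+1}=\Pi_X[x_t-\gamma g_t]$, where $x_t\in X$ is determined before $\xi_t$ is drawn. Put $w_t=\Phi(x_t,\xi_t)-F(x_t)$.

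(a) For all $y\in X$,
$$\|x_{t+1}-y\|^2\le\|x_t-y\|^2-2\gamma g_t^T(x_t-y)+\gamma^2\|g_t\|^2.$$

(b) There is a random variable $W\ge0$ with $\mathsf E[W]\le2M\nu/\sqrt N$ such that $\frac1N\sum_tw_t^T(y-x_t)\le W$ for all $y\in X$.

*Proof.* Part (a) follows from nonexpansiveness of $\Pi_X$. For (b), take $W=\frac1N|\sum_tw_t^Tx_t|+\frac MN\|\sum_tw_t\|$ and use orthogonality of martingale differences. ∎

**Proposition 1 (Bound on the expected gap).** For every problem in $\mathcal P$, scheme (2)–(3) satisfies
$$\mathsf E[G(\hat x_k)]\le70MB\sqrt{\frac{1+\log_2\log_2k}{k}}\qquad\text{for all }k\ge2.$$

*Proof.* Fix epoch $j$ and suppose that it has $S$ steady blocks. Since $d_i\le2M$, all radii of the epoch, including the final updated one, lie in $[M/j,M]$. Every ratio $r_{i+1}/r_i$ is at least $1/2$, and it exceeds $4$ if the block is not steady. Multiplying the ratios gives
$$4^{m_j-S}\,2^{-S}\le j\le2^{m_j}.$$
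Hence $S\ge m_j/3$ on every sample path.

Let $R_i$ be the quantity (4) for block $i$. For $y\in X$,
$$\|a_i-y\|^2-\|x_{i,N}-y\|^2\le4M\|x_{i,N}-a_i\|\le8\sqrt2\,Mr_{i+1}.$$
Summing Lemma 1(a) over the block and using Lemma 1(b), we obtain
$$R_i\le4\sqrt2\,\frac{r_{i+1}}{r_i}\frac{MB}{\sqrt N}+U_i,\qquad U_i=\frac{\gamma_i}{2N}\sum_t\|\Phi(x_{i,t},\xi_{i,t})\|^2+W_i.$$
Here $U_i\ge0$ and $\mathsf E[U_i]\le2.5MB/\sqrt N$. The mean of $U_i$ over the steady blocks is at most three times its mean over all blocks of the epoch. Therefore
$$\mathsf E\Big[\frac1S\sum_{i\text{ steady}}R_i\Big]\le(16\sqrt2+7.5)\frac{MB}{\sqrt N}\le31MB\sqrt{\frac{m_j}{2^j}}.\tag{5}$$

Epoch $j$ uses between $2^j$ and $2^j+m_j-1\le\frac54 2^j$ samples. If it is the last completed epoch, then $2^j\le k<5\cdot2^j$. Convexity of $G$ and $31\sqrt5<70$ give the claim. ∎

In particular, $X^*$ is nonempty, since $G$ is continuous and $X$ is compact.

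**Theorem 1 (Almost-sure convergence of all iterates).** For every problem in $\mathcal P$, the whole sequence of iterates $x_{i,t}$ converges a.s. to a random point $x_\infty\in X^*$. Consequently, $\hat x_k\to x_\infty$ a.s.

*Proof.* Fix $x^*\in X^*$, and let $\mathsf E_i$ denote expectation given the history before block $i$. Since $F(x)^T(x-x^*)\ge0$ on $X$, Lemma 1(a) gives
$$\mathsf E_i\|x_{i,t}-x^*\|^2\le\|a_i-x^*\|^2+r_i^2,\qquad0\le t\le N.$$

Consider the distribution with mass $1/2$ at $a_i$, mass $1/4$ at $x_{i,N}$, and mass $1/(4N)$ at each $x_{i,t}$ with $t<N$. Its mean is $a_{i+1}$, and its second moment about $a_i$ is $d_i^2/2$. By Jensen's inequality, $\|a_{i+1}-a_i\|\le d_i/2$, so its variance is at least $d_i^2/4$. It follows that
$$\mathsf E_i\|a_{i+1}-x^*\|^2\le\|a_i-x^*\|^2+\tfrac12r_i^2-\tfrac14\mathsf E_i[d_i^2].$$
By (3), $r_{i+1}^2\le d_i^2/4+r_i^2/4+M^2/j^2$. Adding the two inequalities cancels $d_i$. Thus $V_i=\|a_i-x^*\|^2+r_i^2$ satisfies
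$$\mathsf E_i[V_{i+1}]\le V_i-\tfrac14r_i^2+M^2/j^2.\tag{6}$$

Since $\sum_jm_j/j^2<\infty$, relation (6) gives $\sum_i\mathsf E[r_i^2]<\infty$. By the supermartingale convergence theorem [21], $V_i$ converges a.s. Hence, a.s., $r_i\to0$, $d_i\to0$, and $\|a_i-x^*\|$ converges. Using a countable dense subset of $X^*$, we may assume that this holds for all $x^*\in X^*$ simultaneously.

The right side of (5) is summable in $j$. Therefore $G(\bar x_i)\to0$ along a subsequence, a.s. Since $\|\bar x_i-a_i\|\le\sqrt2d_i$, the sequence $a_i$ has a cluster point $x_\infty\in X^*$. As $\|a_i-x_\infty\|$ converges, $a_i\to x_\infty$.

It remains to control the iterates inside a block. Lemma 1(a) gives $\|x_{i,t}-x^*\|^2\le\|a_i-x^*\|^2+H_i+H_i'$, where
$$H_i=2\gamma_i\max_{t\le N}\Big|\sum_{s<t}w_{i,s}^T(x_{i,s}-x^*)\Big|,\qquad H_i'=\gamma_i^2\sum_t\|\Phi(x_{i,t},\xi_{i,t})\|^2.$$
Doob's inequality yields $\mathsf E[H_i^2]\le64M^2\mathsf E[r_i^2]$, and we have $\mathsf E[H_i']\le\mathsf E[r_i^2]$. Both bounds are summable, so both terms tend to zero a.s. Thus
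$$\limsup_i\max_t\|x_{i,t}-x^*\|\le\|x_\infty-x^*\|$$
for every $x^*$ in the countable dense subset. Letting $x^*\to x_\infty$ completes the proof. ∎

The iterated logarithm has a simple source. Convergence uses square summability of the smallest allowed radius $M/j$. Climbing from that radius back to $M$ takes about $\log j$ blocks, and $j\approx\log_2k$.

## III. A Regularized Scheme with the Optimal Constant

For $\|a\|\le M$ and $\mu>0$, let $\mathrm{RSA}(a,\mu,N)$ denote the mean of $x_0,\dots,x_{N-1}$ generated with fresh samples by
$$x_{t+1}=\Pi_X\big[x_t-g_t/\sqrt N\big],\qquad g_t=\Phi(x_t,\xi_t)+\mu(x_t-a),\qquad x_0=\Pi_X[a].\tag{7}$$

Fix $\eta\in(0,1)$ and an integer $m$ with $(1+\eta)^{m-1}\ge1/\eta$. For $i\ge1$, set
$$N_i=\lceil(1+\eta)^i\rceil,\qquad N_i'=\lceil\eta N_i\rceil,\qquad \ell_i=\ln(i+2),$$
$$\lambda_i=\frac{\ell_i^{1/3}}{\sqrt{N_i}},\qquad\mu_i=\frac{\ell_i^{3/4}}{\sqrt{N_i}},\qquad\Lambda_i=\frac{\ell_i^{3}}{\sqrt{N_i}}.$$
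Stage $i$ computes
$$a_i=\mathrm{RSA}(0,\Lambda_i,N_i'),\qquad b_i=\mathrm{RSA}(0,\lambda_i,N_i'),\qquad y_i=\mathrm{RSA}(a_i,\mu_i,N_i).$$
Let $\mathcal W_i=\{s\ge1:i-m<s\le i\}$ be the window of recent stages, and put
$$S_i=\sum_{s\in\mathcal W_i}N_s,\qquad Q_i=\sum_{s\in\mathcal W_i}N_s\mu_s^2\|y_s-a_s\|^2.$$
The output of stage $i$ is
$$v_i=\begin{cases}S_i^{-1}\sum_{s\in\mathcal W_i}N_sy_s&\text{if }Q_i\le2(1+\eta)^3\nu^2\ell_i,\\ b_i&\text{otherwise.}\end{cases}\tag{8}$$
We call the second case an *alarm*. The reported point $\hat x_k$ is the output of the last completed stage.

The point $a_i$ is stable but too strongly regularized for the desired rate. The point $b_i$ is accurate but may fluctuate indefinitely. We will show that alarms are eventually confined to a set of stages so sparse that $b_i$ converges along it.

We use the Debrunner–Flor theorem [22]. Under Assumption 1, for every continuous $u:X\to\mathbb R^n$, there is $p\in X$ with $(F(y)-u(p))^T(y-p)\ge0$ for all $y\in X$. In particular, there is $p=J_\mu(a)\in X$ such that
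$$\big(F(y)+\mu(p-a)\big)^T(y-p)\ge0\qquad\text{for all }y\in X.\tag{9}$$
Write $z_\lambda=J_\lambda(0)$, and let $x^\dagger$ be the least-norm point of $X^*$. The next facts are classical.

**Lemma 2 (Properties of the Tikhonov path).**

(a) $J_\mu$ is single-valued and nonexpansive.

(b) If $0<\lambda\le\Lambda$, then $\|z_\lambda-z_\Lambda\|^2\le\|z_\lambda\|^2-\|z_\Lambda\|^2$.

(c) $z_\lambda\to x^\dagger$ as $\lambda\downarrow0$.

*Proof.* Add (9) for $(p,a,\mu)$ and for $(p',a',\mu')$, both at $y=(p+p')/2$. This gives
$$\big(\mu(p-a)-\mu'(p'-a')\big)^T(p'-p)\ge0.$$
Taking $\mu=\mu'$ proves (a). Taking $a=a'=0$ gives
$$(\Lambda-\lambda)z_\Lambda^T(z_\lambda-z_\Lambda)\ge\lambda\|z_\lambda-z_\Lambda\|^2,$$
which implies (b). The same computation with $\lambda=0$ and $x^\dagger$ in place of $z_\lambda$ shows that $\|z_\Lambda\|\le\|x^\dagger\|$. Also, (9) gives $G(z_\Lambda)\le2\Lambda M^2$. Hence every cluster point as $\Lambda\downarrow0$ equals $x^\dagger$. ∎

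Let $\sigma^2=(1+\eta)\nu^2$. Call a run of (7) *regular* if
$$\max_t\|w_t\|\le N^{1/3}\qquad\text{and}\qquad\sum_t\|w_t\|^2\le(\nu^2+1)N.$$
Below, $K$ and the constants in $\mathcal O(\cdot)$ depend only on $M,C,\nu,\eta,m$.

**Lemma 3 (Error bounds for one run).** Let $\mu\le1$, $\bar x=\mathrm{RSA}(a,\mu,N)$ and $p=J_\mu(a)$. Define
$$\Delta=\max_{y\in X}\frac1N\sum_t\big(F(x_t)+\mu(x_t-a)\big)^T(x_t-y).$$

(a) We have $\mu\|\bar x-p\|^2\le\Delta$ and $\mathsf E[\Delta]\le K/\sqrt N$. If $a=0$, then $R\le\Delta+\mu M^2$.

(b) If $2M\mu N^{1/3}\le\sigma^2\ln(1+\eta)$, then
$$\mathsf E\Big[\mathbf 1_{\rm regular}\exp\Big(\frac{N\mu^2\|\bar x-p\|^2}{2\sigma^2}\Big)\Big]\le\exp\big(K\mu\sqrt N\big).$$

(c) If $\sup_x\mathsf E\|w(x)\|^4\le\kappa$, the run is irregular with probability at most $2\kappa N^{-1/3}$.

*Proof.* Put $V=\sum_t\|x_t-p\|^2\ge N\|\bar x-p\|^2$. Relation (9) and Lemma 1(a) give, for all $y\in X$,
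$$\mu V\le\sum_t(g_t-w_t)^T(x_t-p),\qquad\sum_tg_t^T(x_t-y)\le H,\tag{10}$$
where $H=2M^2\sqrt N+\frac1{2\sqrt N}\sum_t\|g_t\|^2$. Note that $\|g_t\|\le C+2M+\|w_t\|$.

(a) By (10) and Lemma 1(b), $\mu V/N\le\Delta\le H/N+W$. This proves the first two claims. The third follows from $x_t^T(y-x_t)\le M^2$.

(b) Let $u_t=\mu\sigma^{-2}w_t^T(p-x_t)$. If $\|w_t\|\le N^{1/3}$, then $|u_t|\le\ln(1+\eta)$, and so
$$e^{u_t}\le1+u_t+(1+\eta)u_t^2/2.$$
The right side is positive for every real $u_t$. Conditioning on the history $\mathcal F_t$ before $\xi_t$, we therefore get
$$\mathsf E\big[e^{u_t}\mathbf 1_{\{\|w_t\|\le N^{1/3}\}}\mid\mathcal F_t\big]\le\exp\Big(\frac{\mu^2\|x_t-p\|^2}{2\sigma^2}\Big).$$
Iterating gives
$$\mathsf E\Big[\mathbf 1_{\rm regular}\exp\Big(\sum_tu_t-\frac{\mu^2V}{2\sigma^2}\Big)\Big]\le1.$$
By (10), $\sum_tu_t\ge(\mu^2V-\mu H)/\sigma^2$. On a regular run $H=\mathcal O(\sqrt N)$, which proves (b).

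(c) By Markov's inequality, the first regularity condition fails with probability at most $\kappa N^{-1/3}$. For the second, apply Chebyshev's inequality to the martingale $\sum_t(\|w_t\|^2-\mathsf E[\|w_t\|^2\mid\mathcal F_t])$. The failure probability is at most $\kappa/N$. ∎

**Theorem 2 (Optimal constant and least-norm limit).** Scheme (8) has the following properties.

(a) Its gap satisfies
$$\limsup_{k\to\infty}\sqrt{\frac{k}{2\ln\ln k}}\ \sup_{\mathcal P}\mathsf E[G(\hat x_k)]\le(1+\eta)^4\nu M.$$

(b) For every problem in $\mathcal P_4$, $\hat x_k\to x^\dagger$ a.s.

*Proof.* For all large $i$, Lemma 3 applies to each run of stage $i$, conditionally on the past. We consider only such stages.

(a) Let $R_s$ and $\Delta_s$ refer to the run that produces $y_s$, and let $z=z_{\Lambda_s}$. Since $(a_s-x_t)^T(x_t-y)\le(a_s-x_t)^T(a_s-y)$, we have
$$R_s\le\Delta_s+M\mu_s\|y_s-a_s\|+\mu_sa_s^T(a_s-y_s).$$
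Apply (9) for $z$ at each point $x_t$ of this run and average. This gives $\Lambda_sz^T(z-y_s)\le R_s$. Moreover,
$$a_s^T(a_s-y_s)-z^T(z-y_s)=(a_s-z)^T(a_s+z-y_s)\le3M\|a_s-z\|.$$
As $\mu_s/\Lambda_s=\ell_s^{-9/4}$, we obtain
$$(1-\ell_s^{-9/4})R_s\le M\mu_s\|y_s-a_s\|+\Delta_s+3M\mu_s\|a_s-z\|.\tag{11}$$
Lemma 3(a) gives $\mathsf E\|a_s-z\|^2=\mathcal O(\ell_s^{-3})$. Thus the last two terms in (11), which are nonnegative, have expectation $\mathcal O(N_s^{-1/2})$.

If there is no alarm, the Cauchy–Schwarz inequality gives
$$\frac1{S_i}\sum_{s\in\mathcal W_i}N_s\mu_s\|y_s-a_s\|\le\sqrt{Q_i/S_i}\le(1+\eta)^{3/2}\nu\sqrt{2\ell_i/S_i}.$$
The alarm event contributes at most $\mathsf E[G(b_i)]=\mathcal O(\ell_i^{1/3}N_i^{-1/2})$, by Lemma 3(a). Hence, uniformly over $\mathcal P$,
$$\mathsf E[G(v_i)]\le\big((1+\eta)^{3/2}+o(1)\big)\nu M\sqrt{2\ell_i/S_i}.$$

The choice of $m$ gives $S_i\ge(1+\eta)^i/\eta$. If $i$ is the last completed stage, then $k\le(1+2\eta+o(1))(1+\eta)^{i+2}/\eta$. Therefore $k/S_i\le(1+\eta)^4+o(1)$. Since $\ell_i\sim\ln\ln k$, part (a) follows.

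(b) *Step 1: Concentration.* By Lemma 3(c) and the Borel–Cantelli lemma, all but finitely many runs are regular, a.s. By Lemma 3(b), the probability that the run for $a_i$ is regular and $\|a_i-z_{\Lambda_i}\|>1/\ell_i$ is at most $\exp(K\ell_i^3-\eta\ell_i^4/(2\sigma^2))$. This is summable. Hence, a.s., for all large $i$,
$$\|a_i-z_{\Lambda_i}\|\le1/\ell_i.\tag{12}$$
In particular, $a_i\to x^\dagger$.

Let $p_s=J_{\mu_s}(a_s)$, and consider the inequality
$$\sum_{s\in\mathcal W_i}N_s\mu_s^2\|y_s-p_s\|^2\le2(1+\eta)^2\nu^2\ell_i.\tag{13}$$
Apply Lemma 3(b) successively to the $m$ runs involved. The probability that they are regular and (13) fails is at most $\exp(Km\ell_i^{3/4}-(1+\eta)\ell_i)$. This is also summable, so (13) holds a.s. for all large $i$.

*Step 2: The Tikhonov path rarely moves.* Call stage $s$ *active* if $\|z_{\lambda_s}-z_{\Lambda_s}\|>1/\ell_s$. This property is deterministic.

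If $\lambda\in[\lambda_s,\Lambda_s]$ and $s\le i$, then $\lambda^{-2}\le N_s\le\ell_i^6\lambda^{-2}$. Each $\lambda$ therefore lies in $\mathcal O(1+\ln\ell_i)$ of these intervals. By Lemma 2(b), the function $\lambda\mapsto\|z_\lambda\|^2$ is nonincreasing, and its values lie in $[0,M^2]$. Consequently,
$$\sum_{s\le i}\|z_{\lambda_s}-z_{\Lambda_s}\|^2\le\sum_{s\le i}\big(\|z_{\lambda_s}\|^2-\|z_{\Lambda_s}\|^2\big)=\mathcal O(1+\ln\ell_i).$$
Let $\mathcal E$ be the set of stages whose window contains an active stage. It follows that
$$|\mathcal E\cap[1,i]|=\mathcal O(\ell_i^3).\tag{14}$$

*Step 3: Alarms eventually occur only in $\mathcal E$.* Let $s$ be large and not active, and put $z=z_{\lambda_s}$. By (12), $\|a_s-z\|\le2/\ell_s$. Relation (9) shows that $z=J_{\mu_s}(z-\lambda_sz/\mu_s)$. Nonexpansiveness then gives $\|p_s-z\|\le\|a_s-z\|+M\lambda_s/\mu_s$, and hence
$$\sqrt{N_s}\,\mu_s\|p_s-a_s\|\le4\ell_s^{-1/4}+M\ell_s^{1/3}.$$
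For large $i\notin\mathcal E$, relation (13) and the triangle inequality yield
$$\sqrt{Q_i}\le(1+\eta)\nu\sqrt{2\ell_i}+\mathcal O(\ell_i^{1/3}).$$
Thus $Q_i$ is eventually below the threshold in (8).

*Step 4: Both kinds of output converge.* Without an alarm, (8) forces $\|y_s-a_s\|=\mathcal O(\ell_i^{-1/4})$ for $s\in\mathcal W_i$. These outputs therefore tend to $x^\dagger$.

For the other outputs, fix $\delta>0$. By Lemma 3(b), the probability that the run for $b_i$ is regular and $\|b_i-z_{\lambda_i}\|>\delta$ is at most
$$\exp\big(K\ell_i^{1/3}-\eta\delta^2\ell_i^{2/3}/(2\sigma^2)\big).$$
By (14), the $q$th element $i$ of $\mathcal E$ has $\ell_i\ge cq^{1/3}$ for some $c>0$. These probabilities are therefore summable over $\mathcal E$. By Borel–Cantelli and Lemma 2(c), $b_i\to x^\dagger$ a.s. along $\mathcal E$, if that set is infinite. Together with Step 3, this proves (b). ∎

## IV. Lower Bounds for Convergent Methods

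A *method* is any sequence of points $\hat x_k\in X$, where $\hat x_k$ is a measurable function of $\xi_1,\dots,\xi_k$ and an independent random seed. In each family below, $\Phi$ is fixed and known, and only the law of $\xi$ varies. A method may thus evaluate each sampled mapping at any number of points, inside or outside $X$. This covers smoothing, extragradient, proximal and sample-average schemes.

Let $e$ be a unit vector along a diameter of $X$, and write $I_0=\{e^Tx:x\in X\}=[u_0,u_0+D]$. We use the fact that two Gaussian laws with identity covariance and mean difference $v$ have total variation distance at most $\|v\|/2$.

**Lemma 4 (Hiding a shift among many time scales).** Suppose that under $\mathsf P$ one coordinate of each sample is Gaussian with variance one and is independent of the other coordinates. Let $\mathsf P^\delta$ shift its mean by $\delta$. Fix $b\in(0,1)$. For integers $J\ge2$ and $1\le j\le J$, put
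$$k_j=J^j,\qquad\delta_j=\sqrt{2b\ln J/k_j}.$$
If $Y_j\in[0,1]$ depends only on the seed and the first $k_j$ samples, then
$$\max_{j\le J}\mathsf E^{\delta_j}[Y_j]\ge\mathsf E\big[\min_{j\le J}Y_j\big]-\varepsilon_J,$$
where $\varepsilon_J$ depends only on $b$ and $J$, and tends to zero as $J\to\infty$.

*Proof.* Let $\zeta_t$ be the coordinate of sample $t$, centered under $\mathsf P$. Set $k_0=0$ and $s_j^2=\delta_j^2(k_j-k_{j-1})\le2b\ln J$, and define
$$L_j=\exp\Big(\delta_j\sum_{k_{j-1}<t\le k_j}\zeta_t-\frac{s_j^2}2\Big).$$
The $L_j$ are independent under $\mathsf P$ and have mean one. On the first $k_j$ samples, $L_j\,d\mathsf P$ differs from $\mathsf P^{\delta_j}$ only by leaving the first $k_{j-1}$ samples unshifted. Their total variation distance is thus at most $\sqrt{\ln J/J}$.

Let $T=J^{(1+b)/2}$ and $L_j'=L_j\mathbf 1_{\{L_j\le T\}}$. With $Z$ standard normal, a change of measure and Chebyshev's inequality give
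$$1-\mathsf E[L_j']=\Pr\big(s_jZ+s_j^2/2>\ln T\big)\le\frac{8b}{(1-b)^2\ln J}.$$
The mean $\bar L=J^{-1}\sum_jL_j'$ has variance at most $T/J$. Hence $\mathsf E|\bar L-1|\to0$. Finally,
$$\frac1J\sum_j\mathsf E^{\delta_j}[Y_j]\ge\mathsf E\big[\bar L\min_jY_j\big]-\sqrt{\ln J/J},$$
and the claim follows. ∎

**Theorem 3 (Sharp worst-case lower bound).** Consider the problems $\Phi(x,\xi)=\nu\xi e$, where $\xi\sim\mathcal N(\theta,1)$ and $|\theta|\le C/\nu$. If a method converges a.s. when $\theta=0$, then
$$\limsup_{k\to\infty}\sqrt{\frac k{2\ln\ln k}}\ \sup_\theta\mathsf E^\theta[G(\hat x_k)]\ge\frac{\nu D}2.$$

*Proof.* Let $Y_k=(e^T\hat x_k-u_0)/D\in[0,1]$, and let $Y_\infty$ be its limit when $\theta=0$. Changing the signs of $e$ and $\xi$ if necessary, we may assume that $\mathsf E[Y_\infty]\ge1/2$. Almost-sure convergence gives
$$\mathsf E\big[\inf_{k\ge J}Y_k\big]\ge\tfrac12-o(1).$$
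For $\theta>0$, we have $G(\hat x_k)=\nu\theta DY_k$. By Lemma 4, for each large $J$ there is $k\in[J,J^J]$ such that, with $\theta=\sqrt{2b\ln J/k}\le C/\nu$,
$$\mathsf E^\theta[G(\hat x_k)]\ge\big(\tfrac12-o(1)\big)\nu D\sqrt{2b\ln J/k}.$$
Here $\ln\ln k\le(1+o(1))\ln J$. Let $J\to\infty$, and then $b\uparrow1$. ∎

In Theorem 3 the hard problem changes with $k$. This leaves open a faster rate on each fixed problem, with a problem-dependent constant. The next theorem excludes that possibility.

**Theorem 4 (Lower bound on a fixed smooth problem).** Let $\rho_k>0$ be nondecreasing. Suppose that one of the following holds:

(i) the method converges in probability on every problem in $\mathcal P_4$, and $\rho_k$ is bounded;

(ii) the method converges a.s. on every problem in $\mathcal P_4$, and $\liminf_k\rho_k/\sqrt{\ln\ln k}=0$.

Then there are a single problem in $\mathcal P_4$ and deterministic times $k_i\to\infty$ such that
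$$\frac{\sqrt{k_i}}{\rho_{k_i}}\,G(\hat x_{k_i})\to\infty\qquad\text{a.s. and in expectation.}$$
In this problem the noise is Gaussian, and $F$ is the gradient of a $C^\infty$ convex function of $e^Tx$.

*Proof.* *Step 1: The family.* Fix an odd, nondecreasing $C^\infty$ function $\phi$ that equals $0$ on $[-1,1]$ and $1$ on $[2,\infty)$. Enumerate the rational pairs $(c_q,h_q)$ with $h_q>0$, for $q\ge1$, and put $\phi_q(u)=\phi((u-c_q)/h_q)$. Choose $\sigma_q>0$ such that
$$\sigma_q\max_{0\le l\le q}\|\phi_q^{(l)}\|_\infty\le2^{-q}\min\{C,\nu\}.$$
For $\theta\in[0,1]^{\mathbb N}$, let $\xi$ have independent coordinates $\xi^q\sim\mathcal N(\theta^q,1)$, and define
$$\Phi(x,\xi)=\sum_q\sigma_q\xi^q\phi_q(e^Tx)\,e.$$
Each such problem lies in $\mathcal P_4$ and has the stated form. Write $\mathsf P_\theta$ for its law and $u_k=e^T\hat x_k$.

*Step 2: One perturbation.* Start with $\theta_0=0$, the interval $I_0$, and $k_0=1$. Suppose that $\theta_{i-1}$, $I_{i-1}$ and $k_{i-1}$ are given. Under $\mathsf P=\mathsf P_{\theta_{i-1}}$, the sequence $u_k$ has a limit $u_\infty$.

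Take $2^i$ disjoint intervals of the form $[c_q-4h_q,c_q+4h_q]$ inside $I_{i-1}$. One of them contains $u_\infty$ with probability at most $2^{-i}$. Denote its index by $q_i$, and write $c=c_{q_i}$ and $h=h_{q_i}$. Let $\mathsf P^\delta$ shift coordinate $q_i$ by $\delta$.

We claim that there are $k>k_{i-1}$ and $0<\delta\le2^{-i}/\sqrt{k_{i-1}}$ such that
$$\mathsf P^\delta(|u_k-c|>3h)\ge1-2^{1-i},\qquad\sigma_{q_i}h\delta\ge\frac{i\rho_k}{\sqrt k}.\tag{15}$$

In case (i), take $\delta=s/\sqrt k$ with $s=i\sup_l\rho_l/(\sigma_{q_i}h)$. The likelihood ratio of the first $k$ samples has second moment $e^{s^2}$. For $k'<k$, the total variation bound and the Cauchy–Schwarz inequality give
$$\mathsf P^\delta(|u_k-c|>3h)\ge\mathsf P\big(|u_{k'}-c|>\tfrac72h\big)-\frac{\delta\sqrt{k'}}2-e^{s^2/2}\,\mathsf P\big(|u_k-u_{k'}|>\tfrac h2\big)^{1/2}.$$
Let $k\to\infty$, and then $k'\to\infty$. By convergence in probability, the lower limit of the right side is at least $1-2^{-i}$. This proves the claim.

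In case (ii), almost-sure convergence gives
$$\mathsf P\big(|u_k-c|>3h\text{ for all }k\ge J\big)\ge1-2^{-i}-o(1).$$
Apply Lemma 4 with $b=1/2$. For every large $J$, the first inequality in (15) holds for some $k\in[J,J^J]$, with $\delta=\sqrt{\ln J/k}\le\sqrt{\ln J/J}$. If $J^J\le l<(J+1)^{J+1}$, then $\ln\ln l\sim\ln J$. Monotonicity of $\rho$ therefore gives $\liminf_J\rho_{J^J}/\sqrt{\ln J}=0$. Since $\rho_k\le\rho_{J^J}$, a suitable large $J$ satisfies all the requirements.

Denote the chosen values by $k_i$ and $\delta_i$. Obtain $\theta_i$ by adding $\delta_i$ to coordinate $q_i$ of $\theta_{i-1}$, and let $I_i=[c-h,c+h]$. The indices $q_i$ are distinct because the widths decrease.

*Step 3: The limit problem.* Let $\theta=\lim_i\theta_i$. On the first $k_i$ samples, the total variation distance between $\mathsf P_\theta$ and $\mathsf P_{\theta_i}$ is at most $\frac12\sqrt{k_i}\sum_{l>i}\delta_l\le2^{-i}$. By (15) and Borel–Cantelli, $\mathsf P_\theta$-a.s.,
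$$|u_{k_i}-c_{q_i}|>3h_{q_i}\quad\text{for all large }i.$$

All the functions $\phi_{q_l}$ vanish at the common point of the nested intervals $I_l$. They are therefore all nonnegative to its right and nonpositive to its left. Choose $y\in X$ with $e^Ty=c_{q_i}\pm2h_{q_i}$, on the same side as $u_{k_i}$. Then
$$G(\hat x_{k_i})\ge F(y)^T(\hat x_{k_i}-y)\ge\sigma_{q_i}\delta_ih_{q_i}\ge\frac{i\rho_{k_i}}{\sqrt{k_i}}.$$
This proves the almost-sure statement. Fatou's lemma gives the statement in expectation. ∎

We now combine the upper and lower bounds. Call a rate *compatible* with a mode of convergence if some method, on every problem in $\mathcal P$, converges to a solution in that mode and has expected gap bounded by a multiple of that rate for large $k$. The multiple may depend on the problem.

**Theorem 5 (The price of convergence).** Let $\rho_k>0$ be nondecreasing.

(a) The rate $\rho_k/\sqrt k$ is compatible with convergence in probability if and only if $\rho_k\to\infty$.

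(b) It is compatible with almost-sure convergence if and only if $\liminf_k\rho_k/\sqrt{\ln\ln k}>0$.

(c) If $D=2M$, as for a ball of radius $M$ about the origin, then
$$\inf\ \limsup_{k\to\infty}\sqrt{\frac k{2\ln\ln k}}\ \sup_{\mathcal P_4}\mathsf E[G(\hat x_k)]=\nu M,$$
where the infimum is over methods that converge a.s. on every problem in $\mathcal P_4$.

*Proof.* Necessity in (a) and (b) is Theorem 4. Sufficiency in (b) follows from Proposition 1 and Theorem 1. Part (c) follows from Theorem 3 and from Theorem 2 with $\eta\downarrow0$.

For sufficiency in (a), put $\beta_j=\min\{\rho_{2^j},2^{j/4}\}$. Run $\mathrm{RSA}(0,\beta_j2^{-j/2},2^j)$ for $j=1,2,\dots$, and report the latest result. By Lemma 3(a), its expected gap is $\mathcal O(\beta_j2^{-j/2})=\mathcal O(\rho_k/\sqrt k)$. Its mean-squared distance from the corresponding Tikhonov point is at most $K/\beta_j\to0$. Lemma 2(c) then gives convergence to $x^\dagger$ in mean square. ∎

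## V. Concluding Remarks

For merely monotone stochastic VIs, convergence of the reported points excludes the rate $\mathcal O(1/\sqrt k)$. Convergence in probability costs an arbitrarily slowly growing factor, and almost-sure convergence costs exactly the order $\sqrt{\ln\ln k}$. A recursive stepsize rule attains this order under finite variance. A regularized scheme attains the sharp constant to any prescribed precision and selects the least-norm solution.

Both schemes use known problem bounds. We have not determined the exact constant when the noise has only finite variance, when $D<2M$, or when the query points must converge along with the reported points.
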